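# On the semi-convergence rate of Hermitian and skew-Hermitian splitting methods for singular positive semidefinite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** For consistent positive semidefinite linear systems, singular or not, we estimate the rate of the Hermitian and skew-Hermitian splitting (HSS) iteration whenever it is semi-convergent. This includes systems that violate the null space condition of Bai's semi-convergence theorem, a condition that is sufficient but not necessary. The estimates are independent of the dimension. They are expressed through the distance to instability $\delta$ of the coefficient matrix on its range, and the norms $\gamma$ and $s$ of its Hermitian and skew-Hermitian parts. When the iteration parameter $\alpha$ exceeds an explicit threshold, the number of steps needed to halve every initial error, in a natural weighted norm, lies between $\alpha/(7\delta)$ and $3\alpha/\delta$ for each such matrix. For $\delta\le\min\{\gamma,s\}/200$, we determine the worst-case rate up to absolute constants for all $\alpha$ outside one interval whose endpoints have a fixed ratio. Under the same restriction on $\delta$, we find the order of the best worst-case rate over all $\alpha>0$ and a parameter attaining it. A bound for the HSS-preconditioned GMRES method follows.

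**Keywords** Singular linear system · Positive semidefinite matrix · Hermitian and skew-Hermitian splitting · Semi-convergence · Distance to instability · Resolvent estimate

**Mathematics Subject Classification** 65F10 · 65F08 · 15A60

## 1 Introduction

This paper concerns the consistent system of linear equations

$$Ax=b,\qquad 0\ne A\in\mathbf C^{n\times n},\quad b\in\operatorname{range}(A).\tag{1.1}$$

Write $H=\frac12(A+A^*)$ and $S=\frac12(A-A^*)$. We assume throughout that $A$ is *positive semidefinite*, meaning that $H$ is. The matrix $A$ may be singular. The following method is due to Bai, Golub and Ng [7].

**The HSS Iteration Method.** Fix $\alpha>0$ and $x^{(0)}\in\mathbf C^n$. For $k=0,1,2,\ldots$, solve

$$\begin{cases}(\alpha I+H)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\\ (\alpha I+S)x^{(k+1)}=(\alpha I-H)x^{(k+\frac12)}+b.\end{cases}$$

For positive definite $H$, convergence for every $\alpha$ was established in [7], with a rate bound involving the extreme eigenvalues of $H$. For nonsingular $A$ with semidefinite $H$, Bai, Golub and Li [6] showed that the method converges exactly when no eigenvector of $S$ lies in $\operatorname{null}(H)$.

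For singular $A$, the main theorem of Bai [4, Theorem 3.4] states that semi-convergence is equivalent to $\operatorname{null}(A)=\operatorname{null}(H)$. This condition is sufficient, and under it the rate bound of [7] carries over [4, Theorem 4.1]. It is not necessary, however; see Sect. 6. The correct criterion follows easily from [6] and [4, Lemma 3.1]. The harder question is the rate for the additional matrices, since for them the one-step contraction bound used in [4,7] equals one.

Spectral information is available for structured problems, notably saddle-point systems [5,8,16]. Later work gives convergence and semi-convergence conditions for more general splittings [3,13,14] and uses semi-convergent splittings as preconditioners [15]. Hypocoercivity theory describes the short-time decay of $e^{-tA}$ and of the powers of the Cayley transform of the unsplit matrix $A$ [1,2]. Ervedoza and Zuazua [11] study time discretizations that preserve the exponential decay of damped systems. To our knowledge, no dimension-free rate with matching lower bounds has been given for the HSS iteration on general positive semidefinite matrices.

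In this paper we obtain such a rate. Let $\gamma=\|H\|_2$ and $s=\|S\|_2$, and let $\delta$ be the distance to instability of $A$ on its range, defined in Sect. 2. The iteration is semi-convergent exactly when $\delta>0$. In that case Theorem 3.5 bounds its rate for every $\alpha>0$. The theorem also shows that, for each individual matrix, the iteration count is of exact order $\alpha/\delta$ as soon as $\alpha\ge10\alpha_c$, where

$$\alpha_c=\max\Big\{s,\ \sqrt{\gamma\delta},\ \min\big\{\sqrt{s\gamma},\ \sqrt{s^3/\delta}\big\}\Big\}.\tag{1.2}$$

In Sect. 4 we assume $\delta\le\min\{\gamma,s\}/200$. We prove that the bounds have the correct worst-case order unless $1/3000<\alpha^2\delta/s^3<12$, and we optimize the worst case over all $\alpha>0$ up to absolute constants. Section 5 treats GMRES, and Sect. 6 contains examples.

## 2 Notations and concepts

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\imath$ for the imaginary unit. The symbols $\sigma(\cdot)$, $\rho(\cdot)$ and $\sigma_{\min}(\cdot)$ denote the spectrum, the spectral radius and the smallest singular value. The notation $X\lesssim Y$ means $X\le CY$ with an absolute constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

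If $Ax=0$, then $x^*Hx=0$, so $Hx=0$ and $Sx=0$. Hence $\operatorname{null}(A)=\operatorname{null}(H)\cap\operatorname{null}(S)=\operatorname{null}(A^*)$; see [4, Lemma 3.1]. Consequently there is a unitary $U$ with

$$U^*AU=\widehat A\oplus0,\qquad U^*HU=\widehat H\oplus0,\qquad U^*SU=\widehat S\oplus0,\tag{2.3}$$

where $\widehat A$ is nonsingular of order $p=\operatorname{rank}(A)$. Define

$$\beta(A)=\lambda_{\min}(\widehat H),\quad \gamma(A)=\|H\|,\quad s(A)=\|S\|,\quad \delta(A)=\min_{\omega\in\mathbf R}\sigma_{\min}(\widehat A-\imath\omega I).$$

We omit the argument when the matrix is clear. The number $\delta$ is Van Loan's distance to instability [17], and it can be computed by the bisection method of Byers [9]. It satisfies

$$\beta\le\delta\le\min\{\gamma,\ \beta+s\}.\tag{2.4}$$

The lower bound follows by taking the real part of $x^*(\widehat A-\imath\omega I)x$. The upper bounds follow by testing with eigenvectors of $\widehat S$ and $\widehat H$, respectively. Bai's condition $\operatorname{null}(A)=\operatorname{null}(H)$ says precisely that $\beta>0$.

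The HSS iteration matrix is

$$T(\alpha)=(\alpha I+S)^{-1}(\alpha I-H)(\alpha I+H)^{-1}(\alpha I-S)=I-M(\alpha)^{-1}A,$$

with $M(\alpha)=\frac1{2\alpha}(\alpha I+H)(\alpha I+S)$. Conjugation by $U^*(\alpha I+S)$ transforms it into $L(\alpha)\oplus I$, where

$$L(\alpha)=(\alpha I+\widehat H)^{-1}(\alpha I-\widehat H)\,Q(\alpha),\qquad Q(\alpha)=(\alpha I+\widehat S)^{-1}(\alpha I-\widehat S).$$

The matrix $Q(\alpha)$ is unitary, so $\|L(\alpha)\|\le1$. Also $1\notin\sigma(L(\alpha))$, because $\widehat A$ is nonsingular. Thus the semi-convergence factor is

$$\vartheta(T(\alpha))=\max\{|\mu|:\mu\in\sigma(T(\alpha)),\ \mu\neq1\}=\rho(L(\alpha)).$$

The iteration is semi-convergent, that is, convergent from every $x^{(0)}$, if and only if this factor is less than one. Its limit is then $x_\star=A^\dagger b+(I-A^\dagger A)x^{(0)}$, where $A^\dagger$ is the Moore–Penrose inverse.

The initial error $x^{(0)}-x_\star$ runs through $\operatorname{range}(A)$. In the norm $\|x\|_\alpha=\|(\alpha I+S)x\|=(\alpha^2\|x\|^2+\|Sx\|^2)^{1/2}$ we therefore have

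$$\sup_{x^{(0)}\neq x_\star}\frac{\|x^{(k)}-x_\star\|_\alpha}{\|x^{(0)}-x_\star\|_\alpha}=\|L(\alpha)^k\|.\tag{2.5}$$

For a semi-convergent iteration, put

$$K(\alpha)=\min\{k:\|L(\alpha)^k\|\le\tfrac12\},\qquad r(\alpha)=\max_{|\lambda|=1}\|(L(\alpha)-\lambda I)^{-1}\|.$$

So $K(\alpha)$ is the number of steps needed to halve every initial error. In this notation the estimate of [4,7], valid for $\beta>0$, reads

$$r(\alpha)\le\frac1{1-\|L(\alpha)\|}=\frac12+\frac12\max\Big\{\frac\alpha\beta,\frac\gamma\alpha\Big\}\le\max\Big\{\frac\alpha\beta,\frac\gamma\alpha\Big\}.\tag{2.6}$$

Quotients with denominator $\beta=0$ are read as $+\infty$. Our estimates use the functions

$$\Phi_0(\alpha)=\frac\alpha\delta+\frac\gamma\alpha,\qquad \Phi_1(\alpha)=\frac{s^2}{\alpha^3\delta}\Big(s^2+\gamma\min\Big\{\gamma,\frac{s^2}\delta\Big\}\Big).\tag{2.7}$$

Replacing $(A,\alpha)$ by $(A/\alpha,1)$ divides $\beta,\gamma,s,\delta,\alpha_c$ by $\alpha$ and leaves $L,\Phi_0,\Phi_1$ unchanged. In proofs we may therefore take $\alpha=1$.

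## 3 The semi-convergence rate of the HSS iteration method

We begin with the qualitative criterion. It is the theorem of [6] applied to $\widehat A$, and we include the short argument for completeness.

**Lemma 3.1** *For any $\alpha>0$, the following conditions are equivalent:*

(a) *the HSS iteration is semi-convergent;*

(b) *$\operatorname{null}(H)$ contains no eigenvector of $S$ with a nonzero eigenvalue;*

(c) *$\delta>0$.*

*Proof* By (2.3) and the nonsingularity of $\widehat A$, condition (b) fails exactly when $\operatorname{null}(\widehat H)$ contains an eigenvector of $\widehat S$. Such a vector is an eigenvector of $L(\alpha)$ with a unimodular eigenvalue, and of $\widehat A$ with an imaginary eigenvalue. Hence (a) and (c) both fail.

Conversely, let $L(\alpha)v=\lambda v$ with $|\lambda|=1$ and $v\ne0$. The Hermitian factor of $L(\alpha)$ then preserves the norm of $Q(\alpha)v$, which forces $\widehat HQ(\alpha)v=0$. Thus $Q(\alpha)v=\lambda v$ and $\widehat Hv=0$, so (b) fails. Finally, $\widehat Av=\imath\omega v$ gives $v^*\widehat Hv=0$, hence $\widehat Hv=0$ and $\widehat Sv=\imath\omega v$. So $\delta=0$ also makes (b) fail. □

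The stronger condition $\beta>0$ characterizes one-step contraction, $\|L(\alpha)\|<1$. The necessity proof in [4, Theorem 3.4] assumes that, when $\beta=0$, a vector of $\operatorname{null}(H)\setminus\operatorname{null}(S)$ can be chosen as an eigenvector of $S$. This need not be possible.

Next we show that $r(\alpha)$ determines the iteration count. Resolvents have been used for this purpose in the study of dissipation times [12]. We rely on two published results.

* Wei [18, Theorem 1.3]: if $D$ is an m-accretive operator on a Hilbert space and $\Psi=\inf\{\|(D-\imath\omega)f\|:\omega\in\mathbf R,\ f\in\operatorname{dom}D,\ \|f\|=1\}$, then $\|e^{-tD}\|\le e^{\pi/2-t\Psi}$ for $t\ge0$.
* Davies and Simon [10]: if $L\in\mathbf C^{p\times p}$, $|z|\ge\|L\|$ and $z\notin\sigma(L)$, then $\|(zI-L)^{-1}\|\le\cot(\frac\pi{4p})/\operatorname{dist}(z,\sigma(L))$.

**Lemma 3.2** *Let $\delta>0$, and write $L=L(\alpha)$ and $r=r(\alpha)$. Then for all $k\ge0$,*

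$$1-\frac kr\le\|L^k\|\le\exp\Big(\frac\pi2-\frac k{1.05\,r}\Big).$$

*Moreover,*

$$\frac r2\le K(\alpha)\le4r,\qquad \frac1r\le1-\vartheta(T(\alpha))\le\frac{\cot(\pi/(4p))}r.\tag{3.8}$$

*Proof* Taking $\lambda$ on the unit circle closest to $\sigma(L)$ gives $r\ge1/(1-\rho(L))\ge1$. The upper bound on $1-\vartheta(T(\alpha))$ follows from the Davies–Simon inequality.

Choose $|\lambda|=1$ and a unit vector $v$ with $\|(L-\lambda I)v\|=1/r$. Telescoping gives $\|L^kv-\lambda^kv\|\le k/r$. This proves the lower bounds on $\|L^k\|$ and $K(\alpha)$.

For the upper bound, let $Df=f'$ on $L^2(0,1;\mathbf C^p)$, with domain consisting of the $H^1$ functions that satisfy $f(0)=Lf(1)$. We have $2\operatorname{Re}\langle Df,f\rangle=\|f(1)\|^2-\|f(0)\|^2\ge0$, and $D+I$ is onto because $I-e^{-1}L$ is invertible. So $D$ is m-accretive. Solving the transport equation along characteristics gives $e^{-kD}f=L^kf$ pointwise.

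For $f\in\operatorname{dom}D$ and $\omega\in\mathbf R$, put $g(\tau)=e^{-\imath\omega\tau}f(\tau)$ and

$$\Delta=g(1)-g(0)=(I-e^{\imath\omega}L)g(1).$$

Then $\|g(0)\|\le\|g(1)\|\le r\|\Delta\|$. Write $g$ as its affine interpolant plus a function $g_0$ vanishing at both endpoints. Since $\|g'\|_{L^2}^2=\|\Delta\|^2+\|g_0'\|_{L^2}^2$, the Poincaré inequality yields

$$\|f\|_{L^2}\le r\|\Delta\|+\pi^{-1}\|g_0'\|_{L^2}\le\sqrt{r^2+\pi^{-2}}\,\|g'\|_{L^2}\le1.05\,r\,\|(D-\imath\omega)f\|_{L^2}.$$

Wei's theorem now bounds $\|L^k\|$. Finally, $K(\alpha)\le1.05(\frac\pi2+\ln2)r+1\le4r$. □

It remains to compare the resolvent of $L(\alpha)$ with that of $\widehat A$. In the next two lemmas $\alpha=1$ and $A=\widehat A$, and we write $L=L(1)$ and $Q=Q(1)$. For $\omega\in\mathbf R$ and $v\in\mathbf C^p$, set

$$\lambda=\frac{1-\imath\omega}{1+\imath\omega},\qquad f=(L-\lambda I)v,\qquad y=(I+H)^{-1}Qv,\qquad q=(y^*Hy)^{1/2}.$$

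**Lemma 3.3** *With this notation,*

$$q^2\le\tfrac12\|v\|\|f\|,\qquad \|y\|\le\|v\|\le\|y\|+(1+\tfrac\gamma2)\|f\|,\tag{3.9}$$

$$\|Hy\|\le(s+|\omega|)\|v\|+\tfrac12\|f\|,\tag{3.10}$$

$$(A-\imath\omega I)y=\imath\omega SHy-\tfrac12(1+\imath\omega)(I-S)f.\tag{3.11}$$

*Proof* By definition, $(I+H)y=Qv$ and $(I-H)y=\lambda v+f$. Subtracting the squared norms gives

$$4q^2=\|v\|^2-\|\lambda v+f\|^2\le2\|v\|\|f\|.$$

Also $\|v\|^2=\|y\|^2+2q^2+\|Hy\|^2$ and $\|Hy\|^2\le\gamma q^2$. Hence $\|y\|\le\|v\|$ and $\|v\|^2\le\|y\|\|v\|+(1+\frac\gamma2)\|v\|\|f\|$. This proves (3.9).

Inequality (3.10) follows from

$$2Hy=(Q-\lambda I)v-f,\qquad Q-\lambda I=\frac2{1+\imath\omega}(I+S)^{-1}(\imath\omega I-S).$$

Finally, $(I+S)(I+H)y=(I-S)v$. Multiply this by $\lambda$ and substitute $\lambda v=(I-H)y-f$ to obtain

$$(1-\lambda)(I+SH)y-(1+\lambda)Ay=(I-S)f.$$

Multiplication by $(1+\imath\omega)/2$ gives (3.11). □

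The term $\imath\omega SHy$ in (3.11) is the error caused by the splitting. We estimate it in three ways.

**Lemma 3.4** *Let $\delta>0$, $R=(A-\imath\omega I)^{-1}$ and $w=\omega RSHy$. Then $\|R\|\le1/\delta$, $|\omega|\|R\|\le(s+\delta)/\delta$, and*

$$\|w\|\le s(s+\delta)\gamma^{1/2}\delta^{-1}q,\tag{3.12}$$

$$\|w\|\le4s(s+\gamma)\delta^{-1/2}q,\tag{3.13}$$

$$\|w\|\le2s\gamma^{1/2}q+\frac{6s^3}\delta\|v\|+\frac{s^2}\delta\|f\|.\tag{3.14}$$

*Proof* The bound $\|R\|\le1/\delta$ is the definition of $\delta$. Taking the imaginary part of $x^*(A-\imath\omega I)x$ shows that $\|R\|^{-1}\ge|\omega|-s$. Therefore $|\omega|\|R\|\le1+s/\delta$, and (3.12) follows from $\|Hy\|\le\gamma^{1/2}q$.

If $|\omega|\ge2s$, then $|\omega|\|R\|\le2$ and $\|w\|\le2s\gamma^{1/2}q$. This implies (3.14), and also (3.13) because $\delta\le\gamma$.

Now let $|\omega|\le2s$. By (3.10),

$$\|w\|\le\frac{2s^2}\delta\Big(3s\|v\|+\frac12\|f\|\Big),$$

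which implies (3.14). The identity $RHR^*=\frac12(R+R^*)$ gives $\|RH^{1/2}\|\le\delta^{-1/2}$. Since $RS=I-R(H-\imath\omega I)$, we have

$$RSHy=Hy-RH^{1/2}(H-\imath\omega I)H^{1/2}y.$$

The norm of this vector is at most $\big(\gamma^{1/2}+(\gamma+2s)\delta^{-1/2}\big)q\le2(s+\gamma)\delta^{-1/2}q$. Multiplying by $|\omega|\le2s$ proves (3.13). □

We can now prove the main theorem. By Lemma 3.2, each of its estimates is also an estimate for the error, the iteration count and the semi-convergence factor.

**Theorem 3.5** *Let $A\ne0$ be positive semidefinite and let $\alpha>0$. The HSS iteration for (1.1) is semi-convergent if and only if $\delta>0$. In that case the following statements hold, with $\alpha_c$, $\Phi_0$ and $\Phi_1$ given by (1.2) and (2.7).*

(a) *For every $\alpha>0$,*
$$r(\alpha)\le3\Phi_0(\alpha)+17\min\{\Phi_1(\alpha),\ \alpha/\beta\}.$$

(b) *If $\alpha^2\ge12s^3/\delta$, then $r(\alpha)\le8\Phi_0(\alpha)$.*

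(c) *If $\alpha\ge10\alpha_c$, then*
$$\Big|\frac{2\delta}\alpha\,r(\alpha)-1\Big|\le\frac{4\alpha_c}\alpha.$$

*Proof* The first assertion is Lemma 3.1. Assume $\delta>0$, $\alpha=1$ and $A=\widehat A$.

Take $\omega\in\mathbf R$ and a unit vector $f$, and put $v=(L-\lambda I)^{-1}f$ and $V=\|v\|$. The numbers $\lambda$ cover the unit circle except for $-1$. By continuity, $r=r(1)$ is the supremum of $V$ over all such $\omega$ and $f$.

By (3.11), $y=\imath w-z$, where $z=\frac12(1+\imath\omega)R(I-S)f$. Lemma 3.4 gives

$$\|z\|\le\frac{\sqrt{(1+s^2)(1+(s+\delta)^2)}}{2\delta}\le\frac{1+\frac32s^2+\delta^2}{2\delta}.$$

It follows from (3.9) that

$$q\le\sqrt{V/2},\qquad \|z\|-\|w\|\le V\le F+\|w\|,\tag{3.15}$$

where

$$F:=\frac{1+\frac32s^2+\delta^2}{2\delta}+1+\frac\gamma2\le\frac{1+\frac34s^2}\delta+\frac{3\gamma}2.\tag{3.16}$$

The last inequality uses $\delta\le\gamma$ and $2\le\delta^{-1}+\gamma$.

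If $\delta\ge2s$, then $\beta\ge\delta/2$ by (2.4), and (2.6) gives $r\le2\Phi_0$. In proving (a) and (b) we may thus assume $\delta<2s$.

(a) Suppose that $\|w\|\le mq$. Then $\|w\|\le V/2+m^2/4$. Using (3.15), (3.16) and $2s^2\le1+s^4$, we get

$$V\le2F+\tfrac12m^2\le3\Phi_0+\Phi_1+\tfrac12m^2.$$

If $\gamma\le s^2/\delta$, take $m$ from (3.13), for which $\frac12m^2\le16s^2(s^2+\gamma^2)/\delta=16\Phi_1$. Otherwise take $m$ from (3.12), for which $\frac12m^2\le\frac92s^4\gamma/\delta^2\le\frac92\Phi_1$. Hence $r\le3\Phi_0+17\Phi_1$. When $\beta>0$, (2.6) also gives $r\le\Phi_0+1/\beta$. Together these bounds prove (a).

(b) Here $12s^3\le\delta<2s$, so $s^2<1/6$. By (3.14),

$$\|w\|\le s\sqrt{2\gamma V}+\frac V2+\frac{s^2}\delta\le\frac{3V}4+2s^2\gamma+\frac{s^2}\delta.$$

Therefore $V\le(4+7s^2)/\delta+(6+8s^2)\gamma\le8\Phi_0$.

(c) Put $\eta=\alpha_c\le1/10$ and $Z=2\delta V$. We have $s\le\eta$ and $\delta\le\sqrt{\gamma\delta}\le\eta$. Hence

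$$2\delta F\le1+2\eta+\tfrac72\eta^2,\qquad q\le\tfrac12\sqrt{Z/\delta}.$$

By (1.2), either $s\gamma\le\eta^2$ or $s^3/\delta\le\eta^2$. In the first case (3.13) gives $2\delta\|w\|\le8\eta^2\sqrt Z$. In the second case (3.14) gives $2\delta\|w\|\le2\eta^2\sqrt Z+6\eta^2Z+2\eta^2$. Since $2\sqrt Z\le1+Z$, in both cases

$$2\delta\|w\|\le4\eta^2+7\eta^2Z.\tag{3.17}$$

The upper bound in (3.15) now yields

$$Z\le\frac{1+2\eta+\frac{15}2\eta^2}{1-7\eta^2}\le1+4\eta.$$

For the reverse estimate choose $\omega$ with $\|R\|=1/\delta$. Since $\|(I-S)^{-1}\|\le1$, we have $\|R(I-S)\|\ge1/\delta$. So the unit vector $f$ can be chosen with $2\delta\|z\|\ge1$. For this choice, (3.15) and (3.17) give

$$Z\ge\frac{1-4\eta^2}{1+7\eta^2}\ge1-4\eta.\qquad\square$$

**Corollary 3.6** *Let $\delta>0$ and $\alpha\ge10\alpha_c$. Then*

$$\frac\alpha{7\delta}\le K(\alpha)\le\frac{3\alpha}\delta,\qquad \frac\delta\alpha\le1-\vartheta(T(\alpha))\le\frac{5p\,\delta}\alpha,$$

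*and*

$$\|T(\alpha)^kx\|\le5e^{-k\delta/\alpha}\|x\|\qquad\text{for all }x\in\operatorname{range}(A),\ k\ge0.\tag{3.18}$$

*In particular, $\|x^{(k)}-x_\star\|\le5e^{-k\delta/\alpha}\|x^{(0)}-x_\star\|$.*

*Proof* Theorem 3.5(c) gives $0.3\,\alpha/\delta\le r(\alpha)\le0.7\,\alpha/\delta$. Apply Lemma 3.2 and $\cot(\pi/(4p))\le4p/\pi$. For (3.18), use also (2.5), the inequalities $\alpha\|x\|\le\|x\|_\alpha\le1.005\,\alpha\|x\|$, and $1.005\,e^{\pi/2}<5$. □

## 4 Sharpness and optimization of the semi-convergence factor

In this section $\beta,\gamma,s,\delta$ are prescribed numbers satisfying

$$0\le\beta\le\delta,\qquad 0<\delta\le\tfrac1{200}\min\{\gamma,s\},\tag{4.19}$$

and $\Phi_0,\Phi_1,\alpha_c$ are formed from them. Let $\mathcal A$ be the class of nonzero singular positive semidefinite matrices, of any order, with

$$\beta(A)\ge\beta,\qquad\gamma(A)\le\gamma,\qquad s(A)\le s,\qquad\delta(A)\ge\delta.$$

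We study the worst-case quantity

$$W(\alpha)=\sup_{A\in\mathcal A}\frac1{1-\vartheta(T(\alpha))}.$$

The lower bounds are built from the following block.

**Lemma 4.1** *Let $d>0$, $g\in\mathbf C$ and $\varphi\in\mathbf R$ satisfy $|g|=d$ and $|\varphi|\le d$. Then*

$$Y_0=\begin{pmatrix}\imath\varphi&g\\-\bar g&d\end{pmatrix}$$

*satisfies $\sigma_{\min}(Y_0-\imath\nu I)\ge d/10$ for all $\nu\in\mathbf R$.*

*Proof* Scale so that $d=1$, and suppose that $\|(Y_0-\imath\nu I)x\|\le0.1$ for a unit vector $x$. The real part of $x^*(Y_0-\imath\nu I)x$ gives $|x_2|^2\le0.1$, so $|x_2|<0.32$ and $|x_1|>0.94$. The first row gives $|\varphi-\nu|<0.42/0.94<0.45$, so $|\nu|<1.45$. The second row then gives $|x_1|\le2.45\cdot0.32+0.1<0.94$, a contradiction. □

**Lemma 4.2** *Assume (4.19). For every $\alpha>0$, some $A\in\mathcal A$ of order four and rank three satisfies*

$$r(\alpha)\gtrsim\min\Big\{\frac{s^4}{\alpha^3\delta},\ \frac\alpha\beta\Big\}.$$

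*If $\alpha^2\le s^3/(3000\,\delta)$, some such matrix satisfies $r(\alpha)\gtrsim\min\{\Phi_1(\alpha),\alpha/\beta\}$.*

*Proof* Take $\alpha=1$, and put $d=22\delta$ and $\omega=s/4$. By (4.19), $d\le\omega/2$ and $d\le\gamma/2$. For numbers $a,h>0$ and $t\ge0$ to be chosen, define

$$\xi=\frac{a(1-\imath\omega h)}{(1+\omega^2)h},\qquad\varphi=\frac{\omega a^2}{1+\omega^2},\qquad\varepsilon=\frac{a^2}{(1+\omega^2)h}.$$

Let $Y=H+S$, where $S=G+\imath\omega I$ and

$$H=\begin{pmatrix}0&0&0\\0&d&0\\0&0&h\end{pmatrix},\qquad G=\begin{pmatrix}\imath\varphi&t\bar\xi&a\\-t\xi&0&t\\-a&-t&0\end{pmatrix}=-G^*.$$

The two choices below make $Y$ nonsingular with $\delta(Y)\ge\delta$. Write $L$ and $r_Y$ for the corresponding $L(1)$ and $r(1)$.

With $\lambda=(1-\imath\omega)/(1+\imath\omega)$, expansion gives

$$(I+H)(L-\lambda I)(I+S)=-\frac2{1+\imath\omega}\big[(1+\omega^2)H+(I-\imath\omega H)G\big].$$

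For $x=(1,0,\xi)^T$ we have $Gx=(\varepsilon,0,-a)^T$, so the matrix in brackets maps $x$ to $(\varepsilon,0,0)^T$. Thus $v=(I+S)x$ satisfies $\|(L-\lambda I)v\|=2\varepsilon/\sqrt{1+\omega^2}$. The first entry of $v$ is $1+\varepsilon+\imath\omega$, so $\|v\|\ge\sqrt{1+\omega^2}$. Therefore

$$r_Y\ge\frac{1+\omega^2}{2\varepsilon}=\frac{(1+\omega^2)^2h}{2a^2}.\tag{4.20}$$

*Choice (i).* Let $t=0$ and $a=h=d$. Then $0\le\varphi\le d^2/\omega\le d$. Up to a permutation, $Y-\imath\omega I$ is the direct sum of the scalar $d$ and a block as in Lemma 4.1. Hence $\delta(Y)\ge d/10\ge\delta$. Also $\|S\|\le\omega+2d\le s$ and $\|H\|\le\gamma/2$. By (4.20),

$$r_Y\ge\frac{(1+\omega^2)^2}{2d}\gtrsim\frac{s^4}\delta.\tag{4.21}$$

This accounts for the first term of $\Phi_1$. If $\gamma\omega<80(1+\omega^2)$, the first inequality in (4.21) also gives $r_Y\gtrsim s^2\gamma^2/\delta$, which accounts for the second term.

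*Choice (ii).* Suppose that $\gamma\omega\ge80(1+\omega^2)$ and $\delta\le s^3/3000$. The latter implies $d\le\omega^3/2$. Let

$$h=\gamma/2,\qquad t^2=\min\{\omega^2,\ hd/40\},$$

and choose $a$ so that $t|\xi|=d$.

We have $d(1+\omega^2)\le\omega^3$ and $d(1+\omega^2)\le hd\omega/40$, that is, $d(1+\omega^2)\le t^2\omega$. Since $|\xi|\ge a\omega/(1+\omega^2)$, it follows that

$$a\le\frac{d(1+\omega^2)}{t\omega}\le t,\qquad 0\le\varphi\le a|\xi|\le d.\tag{4.22}$$

Thus $\|S\|\le\omega+2d+\sqrt2\,t\le s$ and $\|H\|=\gamma/2$.

The leading $2\times2$ block $Y_0$ of $H+G$ satisfies the hypotheses of Lemma 4.1. Put $u=(a,t)^T$, so that $\|u\|^2\le hd/20$. For $\nu\in\mathbf R$ and $\zeta=h-\imath\nu$, the Schur complement $\Sigma=Y_0-\imath\nu I+uu^*/\zeta$ has $\sigma_{\min}(\Sigma)\ge d/20$, and

$$(H+G-\imath\nu I)^{-1}=\begin{pmatrix}0&0\\0&1/\zeta\end{pmatrix}+\begin{pmatrix}I\\u^*/\zeta\end{pmatrix}\Sigma^{-1}\begin{pmatrix}I&-u/\zeta\end{pmatrix}.$$

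As $d\le h\le|\zeta|$, this inverse has norm at most $1/d+(1+\frac1{20})\,20/d=22/d$. Hence $\delta(Y)\ge\delta$. By (4.20) and (4.22),

$$r_Y\ge\frac{ht^2\omega^2}{2d^2}\gtrsim\frac{s^2\gamma}\delta\min\Big\{\gamma,\frac{s^2}\delta\Big\},$$

which is the second term of $\Phi_1$.

For either choice, set $A=(Y+\beta I)\oplus0$. Since $H$ is positive semidefinite, $\|(Y+\beta I-\imath\nu I)x\|\ge\|(Y-\imath\nu I)x\|$ for all $x$ and all real $\nu$. So $A\in\mathcal A$. The function $\tau\mapsto(1-\tau)/(1+\tau)$ is 2-Lipschitz on $[0,\infty)$, so adding $\beta I$ changes $L$ by at most $2\beta$ in norm. Consequently $1/r(1)\le1/r_Y+2\beta$, and $r(1)\gtrsim\min\{r_Y,1/\beta\}$.

Choice (i) proves the first assertion. The second follows by using the choice that accounts for the larger term of $\Phi_1$. □

**Theorem 4.3** *Assume (4.19). Then*

$$W(\alpha)\asymp\begin{cases}\Phi_0(\alpha)+\min\{\Phi_1(\alpha),\ \alpha/\beta\},&\alpha^2\le s^3/(3000\,\delta),\\[2pt] \Phi_0(\alpha),&\alpha^2\ge12s^3/\delta.\end{cases}$$

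*If also $\gamma\delta\le s^2$, the first formula holds for every $\alpha>0$. The same statements hold with $\sup_{A\in\mathcal A}K(\alpha)$ in place of $W(\alpha)$.*

*Proof* The bounds in Theorem 3.5(a),(b) are nondecreasing in $\gamma,s$ and nonincreasing in $\beta,\delta$. The condition $\alpha^2\ge12s^3/\delta$ passes from the prescribed numbers to every member of $\mathcal A$. The upper bounds therefore follow from (3.8).

For matrices of rank at most three, (3.8) shows that $r(\alpha)$, $K(\alpha)$ and $1/(1-\vartheta(T(\alpha)))$ agree up to absolute constants. The matrix $\operatorname{diag}(\delta,\gamma,0)$ belongs to $\mathcal A$ and has

$$r(\alpha)=\tfrac12+\tfrac12\max\{\alpha/\delta,\ \gamma/\alpha\}\ge\tfrac14\Phi_0(\alpha)$$

for all $\alpha>0$. Together with Lemma 4.2, this gives the lower bounds.

Finally, let $\gamma\delta\le s^2$ and $\alpha^2>s^3/(3000\,\delta)$. Then $\Phi_1(\alpha)\le2s^6/(\alpha^3\delta^3)\lesssim\alpha/\delta$. So Theorem 3.5(a) and the diagonal example show that both sides of the first formula are of order $\Phi_0(\alpha)$. □

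The separation into two formulas reflects an actual transition. For $\beta=0$ and $\gamma\delta\ge s^2$, they show that $W$ drops by a factor of order $\min\{\gamma\delta/s^2,\ s/\delta\}$ across the omitted interval. This factor can be arbitrarily large, although the endpoints of the interval have ratio less than 190.

The lower bounds also hold for real matrices, because the real form of a complex matrix $Y$ is unitarily similar to $Y\oplus\overline Y$.

The omitted interval does not obstruct the optimization over $\alpha$.

**Theorem 4.4** *Assume (4.19). Then*

$$\inf_{\alpha>0}W(\alpha)\asymp\min\Big\{\sqrt{\frac\gamma\beta},\ \frac{\alpha_c}\delta\Big\}.$$

*This order is attained at $\alpha=\sqrt{\beta\gamma}$ when the first entry is the smaller one, and at $\alpha=10\alpha_c$ otherwise.*

*Proof* For $\beta>0$, (2.6) gives $W(\sqrt{\beta\gamma})\le\sqrt{\gamma/\beta}$.

Let $\alpha=10\alpha_c$. Since $\gamma\delta\le\alpha_c^2$, we have $\Phi_0(\alpha)\lesssim\alpha_c/\delta$. If $\gamma\le s^2/\delta$, then $\alpha_c^2\ge\max\{s^2,s\gamma\}$, so $\Phi_1(\alpha)\le2\alpha_c^4/(\alpha^3\delta)\lesssim\alpha_c/\delta$ and we use Theorem 3.5(a). Otherwise $\alpha_c^2\ge s^3/\delta$, and we use Theorem 3.5(b). In both cases $W(10\alpha_c)\lesssim\alpha_c/\delta$.

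For the lower bound, fix $\alpha>0$ and recall that $W(\alpha)\gtrsim\Phi_0(\alpha)$. If $\alpha_c=\sqrt{\gamma\delta}$ or $\alpha\ge\alpha_c/55$, then $\Phi_0(\alpha)\gtrsim\alpha_c/\delta$ and we are done. In the remaining cases we claim that

$$W(\alpha)\gtrsim\frac\alpha\delta+\frac\gamma\alpha+\min\Big\{\frac{\alpha_c^4}{\alpha^3\delta},\ \frac\alpha\beta\Big\}.$$

For $\alpha_c=s$ this follows from the first part of Lemma 4.2. Otherwise $\alpha_c^2=s\min\{\gamma,s^2/\delta\}$. Then $\alpha^2<s^3/(3000\,\delta)$ and $\Phi_1(\alpha)\ge\alpha_c^4/(\alpha^3\delta)$, so the claim follows from Theorem 4.3.

The inequalities $\alpha+\alpha_c^4/\alpha^3\ge\alpha_c$ and $\gamma/\alpha+\alpha/\beta\ge\sqrt{\gamma/\beta}$ complete the proof. □

The parameter $\sqrt{\beta\gamma}$ is the one proposed in [4, Theorem 4.1]. Under (4.19), the count $\sqrt{\gamma/\beta}$ guaranteed there is of optimal order exactly when $\sqrt{\gamma/\beta}\lesssim\alpha_c/\delta$. For $\beta=0$ that guarantee is void, and Theorem 4.4 gives four regimes.

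| Range of $\gamma$ | $\alpha_c$ | Order of $\inf_\alpha W(\alpha)$ |
|---|---|---|
| $\gamma\le s$ | $s$ | $s/\delta$ |
| $s\le\gamma\le s^2/\delta$ | $\sqrt{s\gamma}$ | $\sqrt{s\gamma}/\delta$ |
| $s^2/\delta\le\gamma\le s^3/\delta^2$ | $\sqrt{s^3/\delta}$ | $(s/\delta)^{3/2}$ |
| $\gamma\ge s^3/\delta^2$ | $\sqrt{\gamma\delta}$ | $\sqrt{\gamma/\delta}$ |

## 5 Consequences for Krylov subspace methods

We return to a single matrix $A$ and its own quantities $\gamma,s,\delta$. Apply GMRES to $M(\alpha)^{-1}Ax=M(\alpha)^{-1}b$, and denote the preconditioned residuals by $\mathbf r^{(k)}$. Unlike [4, Theorem 5.1], the following result does not assume $\operatorname{null}(A)=\operatorname{null}(H)$. It does restrict the parameter.

**Theorem 5.1** *Let $\delta>0$ and $\alpha\ge10\alpha_c$. Then GMRES does not break down before reaching $x_\star$, and*

$$\|\mathbf r^{(k)}\|\le5e^{-k\delta/\alpha}\|\mathbf r^{(0)}\|.$$

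*For $m\ge3\alpha/\delta$, each cycle of GMRES$(m)$ reduces this residual by a factor of at least four, and the iterates converge to $x_\star$.*

*Proof* By (2.3), $\operatorname{range}(A)$ contains $\mathbf r^{(0)}$ and is invariant under $M(\alpha)^{-1}A=I-T(\alpha)$, which is nonsingular on it. So GMRES acts on a nonsingular system, and its iterates stay in $x^{(0)}+\operatorname{range}(A)$, where $x_\star$ is the only solution. Comparison with the residual polynomial $(1-z)^k$ gives $\|\mathbf r^{(k)}\|\le\|T(\alpha)^k\mathbf r^{(0)}\|$. Now use (3.18) and $5e^{-3}<1/4$. □

## 6 Examples

First consider

$$A=\begin{pmatrix}\beta&1&0\\-1&1+\beta&0\\0&0&0\end{pmatrix},\qquad0\le\beta\le1.$$

For $\beta=0$, the spaces $\operatorname{null}(A)$ and $\operatorname{null}(H)$ have dimensions one and two. Nevertheless

$$L(1)=\begin{pmatrix}0&-1\\0&0\end{pmatrix},$$

so the iteration with $\alpha=1$ reaches a solution in two steps. By Lemma 3.1 it is semi-convergent for every $\alpha>0$. This disproves the necessity part of [4, Theorem 3.4].

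For $\beta>0$ the theory of [4] applies and proposes $\alpha=\sqrt{\beta(1+\beta)}$. At this parameter $L(\alpha)$ is a unitary matrix multiplied by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=1+1/\beta$. Hence $K(\alpha)\asymp\beta^{-1/2}$. On the other hand, Lemma 4.1 and the shift argument in Lemma 4.2 give $\delta\ge1/10$, while $\alpha_c\le2$. By Corollary 3.6, $K(10\alpha_c)$ is bounded independently of $\beta$. So the gain can be arbitrarily large even under the hypothesis of [4].

Next consider the saddle-point matrix

$$A=\begin{pmatrix}B&E\\-E^*&C\end{pmatrix}$$

with $B$ and $C$ Hermitian positive semidefinite. The eigenvectors of $S$ with nonzero eigenvalues are the nonzero vectors $(y^T,\pm\imath z^T)^T$ with $Ez=\mu y$, $E^*y=\mu z$ and $\mu>0$. By Lemma 3.1, semi-convergence fails exactly when such a pair has $By=0$ and $Cz=0$. In particular, either of the inclusions $\operatorname{null}(B)\subseteq\operatorname{null}(E^*)$ and $\operatorname{null}(C)\subseteq\operatorname{null}(E)$ suffices for the estimates of Theorem 3.5 to apply. Theorem 3.6 of [4] asks for both.

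Finally, consider the periodic convection–diffusion matrix of [4, Sect. 6], with the diffusion allowed to vanish:

$$x^*Hx=\sum_{j=1}^nc_{j+\frac12}|x_{j+1}-x_j|^2,\qquad(Sx)_j=R_e(x_{j-1}-x_{j+1}).$$

Here indices are taken modulo $n$, $R_e\ne0$ is real, and $c_{j+\frac12}\ge0$. Let $n\ge3$ be odd. Then the eigenvalues of $S$ are simple, and those different from zero belong to nonconstant Fourier modes, for which $x_{j+1}\ne x_j$ for every $j$. A single positive coefficient $c_{j+\frac12}$ therefore ensures $\delta>0$. By contrast, $\operatorname{null}(A)=\operatorname{null}(H)$ fails as soon as two coefficients vanish.

## 7 Concluding remarks

The distance to instability on $\operatorname{range}(A)$ decides whether the HSS iteration is semi-convergent. Together with the norms of $H$ and $S$, it bounds the rate for every parameter, and for $\alpha\ge10\alpha_c$ it determines the iteration count of each matrix up to absolute constants. Under (4.19), the better of the parameters $10\alpha_c$ and $\sqrt{\beta\gamma}$ is optimal in order for the worst case.

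We have not optimized the numerical constants. When $\gamma\delta\gg s^2$, the behavior of $W(\alpha)$ inside the interval $1/3000<\alpha^2\delta/s^3<12$ remains undetermined. Inexpensive estimates of $\delta$ for large sparse matrices would make the parameter choice easier to use in practice.
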